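\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cond}{Cond}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Optimal Conditioning of Gabor Matrices with a Random Gaussian Window at Fixed Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
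\maketitle

\begin{abstract}
We ask whether a set $\Lambda\subset\Z_M\times\Z_M$ can be designed so that the Gabor frame $(g,\Lambda)$ with a random complex Gaussian window is better conditioned than a frame with independent Gaussian entries. The set is chosen before the window is drawn, and $|\Lambda|/M\to r\in(1,\infty)$. We prove that it cannot: the condition number is asymptotically at least $(\sqrt r+1)/(\sqrt r-1)$. This bound is attained, and equality forces the Marchenko--Pastur law. The lower frame bound alone can be improved, but only if the upper frame bound grows at least like $\log M$. For $r=1+\varepsilon$ with $\varepsilon$ small, we give sets that raise the lower frame bound from about $\varepsilon^2/4$ to about $\varepsilon/\log(1/\varepsilon)$, and reduce the mean squared reconstruction error from $1/\varepsilon$ to about $\log(1/\varepsilon)$. The first value is optimal up to the logarithm, and the second is asymptotically optimal.\par
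\medskip
{\bf Index terms:} Gabor frames, structured random matrices, condition number, extreme singular values, Alon--Boppana bound.
\end{abstract}

\section{Introduction}

Matrices with independent Gaussian entries are the usual benchmark for structured random matrices, and one usually tries to show that the structure costs little. In frame theory the structure is often a design parameter, so one may also hope to gain from it.

Let $\Phi\in\C^{M\times N}$, $N\ge M$, be the \emph{synthesis matrix} of a system of vectors, that is, the matrix that has them as columns. The optimal \emph{frame bounds} of the system are $\sigma_{\min}^2(\Phi^*)$ and $\sigma_{\max}^2(\Phi^*)$, the extreme eigenvalues of the \emph{frame operator} $\Phi\Phi^*$. Suppose that a signal $x$ is recovered from $\Phi^*x+e$ by least squares. The error is at most $\|e\|_2/\sigma_{\min}(\Phi^*)$, and the relative error is controlled by
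\[
\Cond(\Phi^*)=\sigma_{\max}(\Phi^*)/\sigma_{\min}(\Phi^*).
\]
If $e$ is white noise of unit variance, the mean squared error per coordinate is
\[
\MSE(\Phi^*)=\tfrac1M\Tr(\Phi\Phi^*)^{-1}.
\]
We study these quantities for the following frames.

\begin{definition}
For $\lambda=(k,\ell)\in\Z_M^2$, the \emph{time-frequency shift} $\pi_\lambda$ acts on $\C^M$ by $(\pi_\lambda x)(m)=e^{2\pi i\ell m/M}x(m-k)$. The \emph{Gabor system} $(g,\Lambda)$ with \emph{window} $g\in\C^M$ and \emph{frame set} $\Lambda\subset\Z_M^2$ consists of the vectors $\pi_\lambda g$, $\lambda\in\Lambda$. Its synthesis matrix is $\Phi_\Lambda$, and its \emph{redundancy} is $r_M=|\Lambda|/M$.
\end{definition}

Salanevich \cite{Sal} examined how the singular values of $\Phi_\Lambda^*$ depend on $\Lambda$ when $g$ is random. Sufficiently large random frame sets turned out to be about as good as the benchmark. Some structured sets are better: if $g$ has unimodular entries, then $(g,F\times\Z_M)$ is tight. That example relies on the constant modulus of $g$. For a Gaussian window no basis is distinguished, and the following question arises.
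\begin{quote}
\emph{Can some frame set make a Gabor matrix with a random Gaussian window better conditioned than a Gaussian matrix of the same size?}
\end{quote}
We answer it at every fixed redundancy $r>1$. The answer is no for the condition number and for $\sigma_{\max}$. It is yes for $\sigma_{\min}$ and for the mean squared error.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:main} states the results. In Section~\ref{sec:structured} we construct frame sets that match or beat the benchmark. The bounds for arbitrary frame sets are proved in Section~\ref{sec:general}, and Section~\ref{sec:discussion} discusses what remains open. The Appendix contains the tools from probability and additive combinatorics.

\subsection{Related work}\label{sec:related}

Throughout, ``with high probability'' means with probability tending to one as $M\to\infty$. The benchmark is described by the following classical result.

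\begin{theorem}\emph{\bf\cite{MP,BY}}
Let $\Phi\in\C^{M\times N}$ have independent $\mathcal{CN}(0,\frac1M)$ entries, and let $N/M\to r>1$. Then the empirical eigenvalue distribution of $\Phi\Phi^*$ converges in probability to the Marchenko--Pastur law with mean $r$ and support $[(\sqrt r-1)^2,(\sqrt r+1)^2]$. Moreover, in probability,
\[
\sigma_{\min}(\Phi^*)\to\sqrt r-1,\qquad\sigma_{\max}(\Phi^*)\to\sqrt r+1,\qquad\MSE(\Phi^*)\to\frac1{r-1}.
\]
\end{theorem}

For Gabor systems with a random unimodular window, Pfander and Rauhut \cite{PR} showed that $\Phi_\Lambda$ is well conditioned whenever $|\Lambda|\le cM/\log M$. In the overcomplete case, Salanevich \cite{Sal} and Salanevich and Strachan \cite{SS} obtained frame bounds for product sets, for arbitrary sets in terms of $|\Lambda|$, and for random sets with $M^{1+\eta}\log M$ points. It is conjectured in \cite{Sal} that constant redundancy suffices for random sets. These works do not address how good the best frame set can be.

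With a Gaussian window, $\Phi_\Lambda$ is a Gaussian matrix with dependent entries. Bandeira, Boedihardjo and van Handel \cite{BBvH} compare the spectrum of such a matrix with that of a free model when the covariance matrix of the entries has small norm. Here that norm equals $r_M$, so their comparison does not apply. Sharper upper bounds on the norm were recently obtained in \cite{BKNPW}. The norm of the free model is not a lower bound in general: a Gaussian combination of many anticommuting self-adjoint unitaries has about half that norm.

Our first theorem is an analogue of the Alon--Boppana bound for regular graphs \cite{Nil}. Its equality statement parallels the theorem that Ramanujan graphs are locally tree-like \cite{AGV}. In the other direction, Haikin, Zamir and Gavish \cite{HZG} observed that random subsets of certain deterministic frames have better spectra than Gaussian matrices.

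\section{Main results}\label{sec:main}

\begin{definition}
Let $g=\xi/\sqrt M$, where the entries of $\xi$ are independent. We call $g$ a \emph{Gaussian window} if they are $\mathcal{CN}(0,1)$, and a \emph{Steinhaus window} if they are uniform on the unit circle.
\end{definition}

Since $\|g\|_2\to1$ in probability, our results for Gaussian windows also hold for windows uniformly distributed on the unit sphere. The first result makes no assumption on the structure of $\Lambda$.

\begin{theorem}\label{th:AB}
Let $g$ be a Gaussian window, and let $\Lambda=\Lambda_M\subset\Z_M^2$ be deterministic sets with $|\Lambda|/M\to r\in(1,\infty)$.
\begin{enumerate}
\item[(i)] For every $\delta>0$, with high probability,
\[
\sigma_{\max}(\Phi_\Lambda^*)\ge\sqrt r+1-\delta\quad\text{and}\quad\Cond(\Phi_\Lambda^*)\ge\frac{\sqrt r+1}{\sqrt r-1}-\delta.
\]
\item[(ii)] If $\Cond(\Phi_\Lambda^*)\to\frac{\sqrt r+1}{\sqrt r-1}$ in probability, then the empirical eigenvalue distribution of $\Phi_\Lambda\Phi_\Lambda^*$ converges in probability to the Marchenko--Pastur law.
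\item[(iii)] If $\sigma_{\min}(\Phi_\Lambda^*)\ge\sqrt r-1+\delta$ with high probability for some $\delta>0$, then there is $c_0>0$ such that $\sigma_{\max}^2(\Phi_\Lambda^*)\ge c_0\log M$ with high probability.
\end{enumerate}
Statements (i) and (ii) also hold for a Steinhaus window, provided that $\max_k|\Lambda\cap(\{k\}\times\Z_M)|=o(M)$.
\end{theorem}

Thus the tight frames $(g,F\times\Z_M)$ illustrate the only way in which a Steinhaus window can beat the benchmark condition number: a positive proportion of $\Lambda$ must share one time shift.

The next theorem shows that (i) is sharp and that the situation in (iii) occurs. For $s>0$, put
\[
\psi(s)=\int_0^\infty\frac{e^{-x}}{x+s}\,dx,\qquad a_r(s)=\frac{r-1}{1+\psi(s)}-s.
\]

\begin{theorem}\label{th:constr}
Let $g$ be a Gaussian window, and fix $r>1$ and $\delta>0$. The random sets below are independent of $g$, and probabilities refer to both $g$ and $\Lambda$.
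\begin{enumerate}
\item[(i)] Let $\Lambda$ contain each point of $\Z_M^2$ independently with probability $r/M$. Then, with high probability, all singular values of $\Phi_\Lambda^*$ lie in $[\sqrt r-1-\delta,\sqrt r+1+\delta]$.
\item[(ii)] Let $\Lambda$ contain the line $\{0\}\times\Z_M$, and each other point independently with probability $(r-1)/M$. Then, for every $s>0$ with $a_r(s)>0$, with high probability,
\[
\sigma_{\min}^2(\Phi_\Lambda^*)\ge a_r(s)-\delta\quad\text{and}\quad\MSE(\Phi_\Lambda^*)\le\psi(s)+\delta.
\]
For every $r>1$, suitable choices of $s$ make these bounds strictly better than $(\sqrt r-1)^2$ and $1/(r-1)$, respectively.
\end{enumerate}
\end{theorem}

In both cases $|\Lambda|/M\to r$, and Fubini's theorem gives deterministic sets with the same properties. For example, $a_2(0.1)>0.23$, whereas $(\sqrt2-1)^2<0.18$. The gain is much larger near critical density. Let $r=1+\varepsilon$ and $s=\varepsilon/\log^2(1/\varepsilon)$. Since $\psi(s)=\log(1/s)+O(1)$ as $s\to0$, we get
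\[
a_r(s)\sim\frac{\varepsilon}{\log(1/\varepsilon)},\qquad\psi(s)\sim\log\frac1\varepsilon\qquad(\varepsilon\to0).
\]
The benchmark values are about $\varepsilon^2/4$ and $1/\varepsilon$. Our last result shows that no frame set does much better than this construction.

\begin{theorem}\label{th:limits}
Let $g$ be a Gaussian window, and let $\Lambda=\Lambda_M$ be deterministic sets with $|\Lambda|/M\to1+\varepsilon$, where $0<\varepsilon\le1$. Then, for every $\delta>0$, with high probability,
\[
\sigma_{\min}^2(\Phi_\Lambda^*)\le\varepsilon+\delta\quad\text{and}\quad\MSE(\Phi_\Lambda^*)\ge\log\frac1\varepsilon-\frac32.
\]
\end{theorem}

So, letting first $M\to\infty$ and then $\varepsilon\to0$, the least possible mean squared error is $(1+o(1))\log(1/\varepsilon)$. The best lower frame bound is determined only up to a factor $\log(1/\varepsilon)$.

\section{Frame sets that match or beat the benchmark}\label{sec:structured}

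We begin with an estimate for randomly sampled frames. Its proof treats a random matrix as a multiplication operator and restricts it to polynomials of low degree, as is done for Gaussian variables in \cite{BKNPW}.

\begin{proposition}\label{prop:sampling}
Let $D\succeq0$, let $\varphi_1,\dots,\varphi_n\in\C^M$, and let $\eta_i$ be independent Bernoulli variables with mean $p\in(0,1)$. Put
\[
S=D+\sum_i\eta_i\varphi_i\varphi_i^*,\qquad\Sigma=p\sum_i\varphi_i\varphi_i^*,\qquad S_J=\sum_{i\in J}\varphi_i\varphi_i^*.
\]
Suppose that $y,z>0$, $0<a<b$ and $k\in\mathbb N$ satisfy, for all $J$ with $|J|\le k$,
\[
L_J:=D+\frac{\Sigma}{1+y}-\frac{S_J}{y}\succeq aI,\qquad U_J:=D+(1+z)\Sigma+\Big(1+\frac1z\Big)S_J\preceq bI.
\]
Then, for $\delta>0$, the spectrum of $S$ lies in $[a-\delta,b+\delta]$ with probability at least $1-M(1+\frac{2\delta}{b-a})^{-2k}$. Moreover,
\[
\E\big[\Tr S^{-1};\,S\succeq\tfrac a2I\big]\le(1-e^{-ka/b})^{-1}\Tr L_\emptyset^{-1}.
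\]
\end{proposition}

\begin{proof}
Let $w_i=(\eta_i-p)/\sqrt{p(1-p)}$. In the orthonormal basis $1,w_i$ of the functions of $\eta_i$, multiplication by $\eta_i$ has the quadratic form $|\sqrt p\,u+\sqrt{1-p}\,v|^2$. This form lies between
\[
\frac{p}{1+y}(|u|^2+|v|^2)-\frac{|v|^2}{y}\quad\text{and}\quad(1+z)p(|u|^2+|v|^2)+\Big(1+\frac1z\Big)|v|^2.
\]
Consider $S$ as an operator on $\C^M$-valued functions of $\eta$. In the basis $w_J=\prod_{i\in J}w_i$ we obtain $\bigoplus_JL_J\preceq S\preceq\bigoplus_JU_J$. Hence the compression $S_k$ of $S$ to the levels $|J|\le k$ has its spectrum in $[a,b]$.

The operator $S$ changes the level by at most one. Thus, for every polynomial $P$ of degree at most $2k$, the matrix $\E P(S)$ is the $(\emptyset,\emptyset)$ block of $P(S_k)$. The first claim follows from Markov's inequality with $P(t)=(t-\frac{a+b}2)^{2k}$.

For the second claim take $P(t)=(1-(1-t/b)^{2k+1})/t$. It is nonnegative for $t\ge0$, and it is at least $(1-e^{-ka/b})/t$ for $t\ge a/2$. Finally, $P(S_k)\preceq S_k^{-1}\preceq\bigoplus_{|J|\le k}L_J^{-1}$.
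\end{proof}

\begin{proof}[Proof of Theorem \ref{th:constr}]
We condition on $g$ and apply the proposition with $\varphi_\lambda=\pi_\lambda g$ and $k=\lceil\log^3M\rceil$. We may assume that $\|\xi\|_2^2/M\to1$, that $\max_m|\xi_m|^2\le2\log M$, and that the conclusions of Lemma~\ref{lem:gram} hold. Recall that the full Gabor system has frame operator $\|\xi\|_2^2I$.

(i) Here $D=0$ and $\Sigma=(r+o(1))I$. Lemma~\ref{lem:gram} gives $\|S_J\|\le1+o(1)$ for $|J|\le k$. The choices $y=1/(\sqrt r-1)$ and $z=1/\sqrt r$ allow $a=(\sqrt r-1)^2-o(1)$ and $b=(\sqrt r+1)^2+o(1)$.

(ii) The line contributes $D=\diag(|\xi_m|^2)$, so $\Sigma=\frac{r-1}M(\|\xi\|_2^2I-D)=(r-1)I+o(1)$. Put $y=\psi(s)+kM^{-1/3}$. By Lemma~\ref{lem:gram}, the Gram matrix of any $k$ of the vectors $(D+s)^{-1/2}\varphi_\lambda$ off the line has norm at most $y$. That is, $S_J\preceq y(D+s)$. We may therefore take $a=a_r(s)-o(1)$, $z=1$ and $b=O(\log M)$. This proves the bound on $\sigma_{\min}$.

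For large $M$ we have $L_\emptyset\succeq D+s$, and $\frac1M\Tr(D+s)^{-1}\to\psi(s)$ in probability. With $f(t)=1/\max(t,a/2)$, the proposition therefore bounds the conditional mean of $\frac1M\Tr f(S)$ by $\psi(s)+o(1)$. Adding or removing one vector changes $\frac1M\Tr f(S)$ by $O(1/M)$, by interlacing. Its conditional variance is then $O(M^2p/M^2)=o(1)$, by the Efron--Stein inequality. With high probability it equals $\MSE(\Phi_\Lambda^*)$, which proves the second bound.

Finally, $\psi$ is a decreasing bijection of $(0,\infty)$, and $1/s-\psi=-\psi'>\psi^2$. Hence $s<\frac1\psi-\frac1{1+\psi}$, and so $a_r(s)>\frac r{1+\psi}-\frac1\psi$. The right side equals $(\sqrt r-1)^2$ when $\psi=1/(\sqrt r-1)$. It equals $0$ when $\psi=1/(r-1)$, so a slightly larger $s$ has $a_r(s)>0$ and $\psi(s)<1/(r-1)$.
\end{proof}

\section{Gabor matrices with an arbitrary frame set}\label{sec:general}

Unless stated otherwise, $g$ is Gaussian and $1\le r_M\le R$. We write $\Phi=\Phi_\Lambda$, $S=\Phi\Phi^*$ and $G=\Phi^*\Phi$. Then $\Phi=\sum_j\xi_jA_j$, where $A_j$ has columns $\pi_\lambda e_j/\sqrt M$. Since $\Tr\pi_\lambda^*\pi_{\lambda'}=M\delta_{\lambda\lambda'}$,
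\begin{equation}\label{eq:iso}
\sum_jA_jA_j^*=r_MI,\qquad\sum_jA_j^*A_j=I,\qquad\Tr A_i^*A_j=r_M\delta_{ij}.
\end{equation}
So the completely positive map $\cE(X)=\sum_jA_j^*XA_j$ is unital and multiplies traces by $r_M$.

For $\lambda=(k,\ell)$ and $\lambda'=(k',\ell')$, let $[\lambda,\lambda']=\ell k'-k\ell'$ and $\chi(\lambda,\lambda')=e^{2\pi i[\lambda,\lambda']/M}$. Then $\pi_\lambda\pi_{\lambda'}=\chi(\lambda,\lambda')\pi_{\lambda'}\pi_\lambda$. Define unitaries $\rho_\lambda$ on $\ell^2(\Z_M^2)$ by $\rho_\lambda\delta_\nu=\chi(\lambda,\nu)\delta_{\lambda+\nu}$. We use the matrix $K=\frac1M(\chi(\lambda,\lambda'))_{\lambda,\lambda'\in\Lambda}$ and the parameters
\[
c(\Lambda)=\max_{\|x\|_2=\|h\|_2=1}\frac1M\sum_{\lambda\in\Lambda}|\langle x,\pi_\lambda h\rangle|^2,\qquad q(\Lambda)=\max_{|f|\le\one_\Lambda}\Big\|\frac1M\sum_\lambda f(\lambda)\rho_\lambda\Big\|.
\]
The proof of Theorem~\ref{th:AB} splits into two cases. If $c(\Lambda)$ stays away from zero, then $\sigma_{\max}$ is unbounded. If $c(\Lambda)\to0$, then $q(\Lambda)\to0$ by Lemma~\ref{lem:inverse}. In that case the limiting spectrum need not be Marchenko--Pastur (Example~\ref{ex:two}), but a weak form of its fixed point equation survives.

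\begin{lemma}\label{lem:large}
We have $\frac1M\E\Tr S^n\ge n!\,c(\Lambda)^n$ for all $n$. Also, $\|S\|\ge\frac14c(\Lambda)\log M$ with high probability.
\end{lemma}

\begin{proof}
Let $x,h$ attain $c=c(\Lambda)$. Then $h$ is a top eigenvector of $\frac1M\sum_{\lambda\in\Lambda}\pi_\lambda^*xx^*\pi_\lambda$, with eigenvalue $c$. Using the commutation relation, we get
\[
\langle S\pi_\nu x,\pi_\nu x\rangle\ge c\,|\langle\xi,\pi_\nu h\rangle|^2\qquad(\nu\in\Z_M^2).
\]
Now $\frac1M\Tr S^n$ is the average over $\nu$ of $\langle S^n\pi_\nu x,\pi_\nu x\rangle$. Jensen's inequality gives the first claim.

The vectors $\pi_\nu h$ form a tight frame. We can thus choose $\lfloor M/2\rfloor$ of them, each at squared distance at least $1/2$ from the span of the previous ones. Conditionally on the previous inner products, the next one satisfies $|\langle\xi,\pi_\nu h\rangle|^2\ge\frac14\log M$ with probability at least $M^{-1/2}$, by Anderson's inequality. This gives the second claim.
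\end{proof}

Next we expand the moments over permutations, as in \cite{HT}. By Wick's formula,
\[
\frac1M\E\Tr S^n=\sum_\alpha w(\alpha),\qquad w(\alpha)=\frac1M\sum_{i_1,\dots,i_n}\Tr\prod_{t=1}^nA_{i_t}A_{i_{\alpha(t)}}^*,
\]
where $\alpha$ runs over the permutations of $\Z_n$. Let $J_t=\{t+1,\dots,\alpha(t)-1\}$ be the open cyclic interval from $t$ to $\alpha(t)$; for a fixed point, $J_t=\Z_n\setminus\{t\}$.

We say that $\alpha$ is \emph{noncrossing} on an invariant set $V$ if $J_t\cap V$ is invariant for all $t\in V$. Equivalently, the cycles in $V$ are cyclically increasing and form a noncrossing partition. We call $\alpha$ a \emph{two-page} permutation if $\Z_n$ splits into two invariant sets, possibly empty, on each of which $\alpha$ is noncrossing. There are at most $8^n$ two-page permutations.

\begin{lemma}\label{lem:diagram}
For every $\alpha$ we have $|w(\alpha)|\le R^n$. Moreover,
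\begin{enumerate}
\item[(a)] $|w(\alpha)|\le R^nq(\Lambda)$ unless $\alpha$ is a two-page permutation;
\item[(b)] $|w(\alpha)|\le R^n\max(q(\Lambda),\|K\|)$ unless $\alpha$ is noncrossing on $\Z_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a sum over flows.} Let $\beta(t)=\alpha^{-1}(t+1)$. Summing over the indices $i_t$ gives
\[
w(\alpha)=M^{-n-1}\sum_{\lambda\in\Lambda^n}\ \prod_{v\text{ cycle of }\beta}\Tr\prod_{t\in v}\pi_{\lambda_t}^*\pi_{\lambda_{t+1}},
\]
with the factors taken in the order of the cycle. Form a connected directed graph $\Gamma$ whose vertices are the cycles of $\beta$. Its edge $t\in\Z_n$ goes from the cycle containing $t-1$ to the cycle containing $t$. At each vertex, the trace orders the half-edges cyclically: $\pi_{\lambda_t}^*$ is the head of edge $t$, and $\pi_{\lambda_t}$ is its tail. The summand vanishes unless $\lambda$ is a flow on $\Gamma$, that is, unless inflow equals outflow at every vertex.

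For an integer flow $x$, let $x_s$ be the outflow along the half-edge $s$. For two flows put
\[
I(x,y)=\frac12\sum_v\ \sum_{s<s'\text{ at }v}(x_sy_{s'}-x_{s'}y_s).
\]
This is the intersection form of the oriented surface obtained by thickening $\Gamma$. If $x$ is a closed walk, then $-I(x,y)$ is a sum over the passages of the walk through vertices. Each passage contributes the outflows of $y$ on the half-edges strictly between the entering and the leaving one.

Fix a spanning tree, and let $x^1,\dots,x^d$ be its fundamental cycles. Then $\Gamma$ has $n+1-d$ vertices. Two fundamental cycles are disjoint or meet in a single path, possibly a vertex, so $I(x^a,x^b)\in\{0,\pm1\}$. Every $\Z_M^2$-valued flow is uniquely $\lambda=\sum_ax^a\nu_a$, where $\nu_a$ is its value on the $a$th non-tree edge.

Lift the $\nu_a$ to $\Z^2$, and replace each $\pi_{(k,\ell)}$ by $\tilde\pi_{(k,\ell)}=e^{-\pi ik\ell/M}\pi_{(k,\ell)}$. This does not change the product of traces, because each edge occurs once with and once without an adjoint. Since $\tilde\pi_z\tilde\pi_{z'}=e^{\pi i[z,z']/M}\tilde\pi_{z+z'}$, we obtain
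\begin{equation}\label{eq:flow}
w(\alpha)=M^{-d}\sum_{\nu\in\Lambda^d}\ \prod_{a<b}\chi(\nu_a,\nu_b)^{I(x^a,x^b)}\prod_t\one_\Lambda(\lambda_t).
\end{equation}
In particular, $|w(\alpha)|\le r_M^d\le R^n$.

Form an auxiliary multigraph on $\{1,\dots,d\}$. Join $a\ne b$ by a \emph{crossing link} if $I(x^a,x^b)\ne0$, and by a \emph{sharing link} if $x^a$ and $x^b$ have an edge in common. Both links may be present. Call a cycle of this multigraph \emph{odd} if it has an odd number of crossing links.

\medskip
\emph{Step 2: if there is no odd cycle, then $\alpha$ is a two-page permutation.} In this case we can give the $x^a$ colours $\pm$ so that crossing links join different colours and sharing links join equal colours. The constant function $\one$ is a flow, so every edge lies on some $x^a$ and inherits a well-defined colour. The restrictions $y^\pm$ of any flow $y$ to the two colour classes are flows, and
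\[
I(x^+,y^+)=I(x^-,y^-)=0\quad\text{for all flows }x,y.
\]

Since $\beta(\alpha(t)-1)=t$, the following half-edges are consecutive at one vertex: the head of $\alpha(t)-1$, the tail of $\alpha(t)$, the head of $t$, and the tail of $t+1$. Hence $J_t$ is a closed walk, and only its closing passage skips any half-edges. Its indicator $z_t$ therefore satisfies
\begin{equation}\label{eq:arc}
I(z_t,y)=y(t)-y(\alpha(t)).
\end{equation}
If $J_t$ is empty, the vertex has degree two and both sides vanish. The closed walk $\one$ skips no half-edges, so $I(\one,y)=0$ for all $y$.

It follows that $I(\one^+,y)=I(\one^+,y^-)=I(\one,y^-)=0$ for all $y$. Taking $y=z_t$ in this identity and using \eqref{eq:arc}, we see that $t$ and $\alpha(t)$ have the same colour.

Now let $s$ and $t$ both have colour $+$. By \eqref{eq:arc}, $I(z_s,y^-)=I(z_t,y^-)=0$ for every $y$. Therefore
\[
I(z_t,z_s)=I(z_t,z_s^+)=I(z_t^-,z_s^+)=I(z_t^-,z_s)=0.
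\]
By \eqref{eq:arc} again, $t\in J_s$ if and only if $\alpha(t)\in J_s$. So $\alpha$ is noncrossing on this colour class, and likewise on the other one.

\medskip
\emph{Step 3: if there is an odd cycle, then $|w(\alpha)|\le R^nq(\Lambda)$.} Take a shortest odd cycle, and label its nodes $1,\dots,m$, where $m\ge2$. A further link between these nodes would create a shorter odd cycle, so there is none. In particular, no edge of $\Gamma$ lies on three of $x^1,\dots,x^m$. Indeed, such an edge would give a triangle of sharing links, and the cycle contains no such triangle.

Fix $\nu_a\in\Lambda$ for $a>m$. Up to the factor $M^{m-d}$, the remaining sum in \eqref{eq:flow} is
\begin{equation}\label{eq:cycle}
M^{-m}\sum_{\nu_1,\dots,\nu_m}\ \prod_{i=1}^mf_i(\nu_i)\,k_i(\nu_i,\nu_{i+1}),\qquad\nu_{m+1}=\nu_1,
\end{equation}
where $|f_i|\le\one_\Lambda$. For a crossing link, $k_i=\chi^{\pm1}$. For a sharing link, $k_i=h_i(\nu_i\pm\nu_{i+1})$, where $h_i$ is the indicator of a set of at most $|\Lambda|$ points. We may assume that the last link is crossing.

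On $\ell^2(\Z_M^2)$, let $F$ be the unitary involution with kernel $\chi(x,y)/M$, and let $C_h$ have kernel $h(x-y)/M$. Conjugation by $F$ interchanges multiplication by $f$ with $C_{Ff}$, and $\|Ff\|_2=\|f\|_2$. The sum \eqref{eq:cycle} is the trace of a product of multiplications, operators $C_h$, reflections, and an odd number of factors $F$.

Move the reflections to the right end. Group the factors $F$ other than the last into consecutive pairs, and carry out the conjugation between the members of each pair. Then \eqref{eq:cycle} becomes
\[
M^{-l}\sum_{\nu_1,\dots,\nu_l}\chi(\nu_l,\nu_1)^{\pm1}\prod_{i=1}^lf_i(\nu_i)\prod_{i=1}^{l-1}h_i(\nu_i-\nu_{i+1}),\qquad2\le l\le m.
\]
Here $f_1$ is unchanged, and the other functions are new ones of $\ell^2$ norm at most $|\Lambda|^{1/2}$.

Fix the differences $\Delta_i=\nu_i-\nu_{i+1}$ for $2\le i<l$, and regard $\prod_{i\ge2}f_i(\nu_i)$ as a function $u_\Delta(\nu_l)$. By the definition of $q(\Lambda)$, the sum over $\nu_1$ and $\nu_l$ is at most
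\[
Mq(\Lambda)\,\|h_1\|_2\,\|u_\Delta\|_2\prod_{i=2}^{l-1}|h_i(\Delta_i)|
\]
in modulus. The signs do not matter here, since we may reflect $\nu_l$ and take complex conjugates. Also $\sum_\Delta\|u_\Delta\|_2^2=\prod_{i\ge2}\|f_i\|_2^2$. The Cauchy--Schwarz inequality in $\Delta$ now bounds \eqref{eq:cycle} by $r_M^{l-1}q(\Lambda)$. Summing over the fixed variables proves (a).

\medskip
For (b), suppose first that there is no crossing link. Then Step 2 works with one colour, and $\alpha$ is noncrossing. Otherwise, take a crossing link. If it is parallel to a sharing link, Step 3 applies. If not, fixing all other variables leaves a sum $M^{-2}\sum f_1(\nu_1)f_2(\nu_2)\chi(\nu_1,\nu_2)^{\pm1}$ with $|f_i|\le\one_\Lambda$. Its modulus is at most $r_M\|K\|$.
\end{proof}

Suppose from now on that $r_M\to r>1$. By Lemma~\ref{lem:diagram}, each moment of the mean eigenvalue distribution of $S$ is bounded. So every subsequence has a further subsequence along which $c(\Lambda)$ converges and this distribution converges, with all its moments, to some law $\mu$. We work along such a subsequence, and put $a=\inf\supp\mu$ and $b=\sup\supp\mu$. By Lemma~\ref{lem:conc}, the empirical distribution converges to $\mu$ in probability. Thus, for all $a'>a$ and $b'<b$, with high probability,
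\begin{equation}\label{eq:edges}
\sigma_{\min}^2(\Phi^*)\le a'\quad\text{and}\quad\sigma_{\max}^2(\Phi^*)\ge b'.
\end{equation}
Note also that $a\le\int x\,d\mu=r$.

The next lemma is the core of the proof. Its final inequality has the same form as the one behind the barrier method of \cite{BSS}.

\begin{lemma}\label{lem:edges}
If $c(\Lambda)\to0$, then $a\le(\sqrt r-1)^2$ and $(\sqrt r+1)^2\le b<\infty$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:inverse}, $q(\Lambda)\to0$. Lemma~\ref{lem:diagram}(a) then gives $\int x^n\,d\mu\le(8R)^n$, so $b<\infty$.

We claim that for every product $W=\cE(S^{n_1})\cdots\cE(S^{n_m})$, with $m\ge0$, and every $n\ge0$,
\begin{equation}\label{eq:loop}
\frac1M\E\Tr\big[WG^{n+1}\big]=\sum_{i=0}^n\frac1M\E\Tr\big[WG^i\cE(S^{n-i})\big]+o(1).
\end{equation}
Write $WG^{n+1}=W(\Phi^*S^n)\Phi$ and apply Wick's formula. Pairing the last factor $\Phi$ with a factor $\Phi^*$ in $\Phi^*S^n$ gives the sum on the right. It remains to consider its pairings with a factor $\Phi^*$ in $W$. We have
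\[
\Tr[WG^{n+1}]=\sum_{j_1,\dots,j_m}\Tr\big[(\Phi A_{j_1}^*)S^{n_1}(A_{j_1}A_{j_2}^*)S^{n_2}\cdots S^{n_m}(A_{j_m}\Phi^*)S^n\big].
\]
Regard each factor $S$ and each bracketed pair as one letter, and let $t_0,\dots,t_m$ be the positions of the bracketed pairs. Every Wick pairing contributes $Mw(\alpha)$ for a permutation with $\alpha(t_{i-1})=t_i$, $1\le i\le m$. For the remaining pairings, $\alpha^{-1}(t_0)$ lies in some block $S^{n_i}$, strictly between $t_{i-1}$ and $\alpha(t_{i-1})$. The cycle through $t_0$ is then not cyclically increasing. So $w(\alpha)\to0$ by Lemma~\ref{lem:diagram}(a), which proves \eqref{eq:loop}.

We now pass to resolvents, taking limits along a fixed free ultrafilter. For continuous $f,h$ of polynomial growth, put
\[
\mathcal B_W(f,h)=\lim\frac1M\E\Tr\big[Wf(G)\cE(h(S))\big].
\]
The eigenvalues of $G$ are those of $S$ together with zeros, and $\cE$ is uniformly bounded on each Schatten class. By H\"older's inequality, $\mathcal B_W$ is therefore a bounded bilinear form on $C(\Omega)\times C([a,b])$, where $\Omega=\{0\}\cup[a,b]$. Expanding in powers of $1/z$ and using \eqref{eq:loop}, we find that
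\begin{equation}\label{eq:resolvent}
\mathcal B_W\Big(\frac x{x-z},1\Big)=\mathcal B_W\Big(\frac{-z}{x-z},\frac1{x-z}\Big)
\end{equation}
for large $|z|$. Both sides are analytic on the connected set $\C\setminus\Omega$, so \eqref{eq:resolvent} holds on all of it.

Fix a real $z$ with $0<z<a$ or $z>b$. Extend $h(x)=1/(x-z)$ from $[a,b]$, and $f(x)=-z/(x-z)$ from $\Omega$, to continuous functions on $\mathbb R$. Do this without changing their maximum and minimum. Put
\[
Y=\cE(h(S)),\qquad T=f(G),\qquad y=\int h\,d\mu.
\]
Approximating $h$ uniformly on $[a,b]$ by polynomials, and using H\"older's inequality, we may take $W=Y^j$ in \eqref{eq:resolvent}. Since $Y$ and $T$ are uniformly bounded, it follows that for every continuous $\phi$,
\begin{equation}\label{eq:dyson}
\lim\frac1M\E\Tr\phi(Y)=\lim\frac1M\E\Tr\big[T(I+Y)\phi(Y)\big].
\end{equation}

Let $\vartheta$ and $\vartheta_T$ be the measures representing the functionals $\lim\frac1M\E\Tr\phi(Y)$ and $\lim\frac1M\E\Tr T\phi(Y)$. Then $|\vartheta_T|\le C\vartheta$, and \eqref{eq:dyson} says that $d\vartheta=(1+x)\,d\vartheta_T$. The measure $\vartheta$ has mass $r$ and first moment $ry$. The measure $\vartheta_T$ has total mass $r-1+\int f\,d\mu=r-1-zy$.

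In both cases $\vartheta$ is carried by $(-1,\infty)$. If $z<a$, this holds because $Y\succeq0$. If $z>b$, it holds because $T\succeq0$, so that $\vartheta_T$ is a positive measure. Jensen's inequality now yields
\[
r-1-zy=\int\frac{d\vartheta(x)}{1+x}\ge\frac r{1+y}.
\]
If $0<z<a$, then $y>0$, and we obtain $z\le\frac r{1+y}-\frac1y\le(\sqrt r-1)^2$. If $z>b$, then $-1<y<0$, and we obtain $z\ge\frac r{1+y}-\frac1y\ge(\sqrt r+1)^2$. Letting $z$ tend to $a$ or to $b$ completes the proof. If $a=0$, the bound on $a$ is trivial.
\end{proof}

\subsection{Proof of Theorem \ref{th:AB}}

It suffices to prove (i) and (ii) along the subsequences chosen above.

\medskip
(i) If $\lim c(\Lambda)>0$, then $b=\infty$ by Lemma~\ref{lem:large}, while $a\le r$. If $c(\Lambda)\to0$, then Lemma~\ref{lem:edges} applies. In both cases \eqref{eq:edges} gives the claim.

\medskip
(iii) By Lemma~\ref{lem:edges} and \eqref{eq:edges}, the hypothesis rules out a subsequence with $c(\Lambda)\to0$. Hence $\liminf c(\Lambda)>0$, and Lemma~\ref{lem:large} applies.

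\medskip
(ii) The hypothesis and \eqref{eq:edges} force $b<\infty$, so $c(\Lambda)\to0$ and $q(\Lambda)\to0$. Together with Lemma~\ref{lem:edges}, they also force $a=(\sqrt r-1)^2$ and $b=(\sqrt r+1)^2$. We show that
\begin{equation}\label{eq:width}
\Big(\frac{b-a}4\Big)^4\ge r^2+\limsup\Tr K^4.
\end{equation}

Let $n$ be even, and let $P$ be the monic Chebyshev polynomial of degree $n$ for $[a,b]$. Then $\int P^2\,d\mu\le4(\frac{b-a}4)^{2n}$. The component of $P(S)$ in the Wiener chaos of order $2n$ is the Wick ordered power $S^n$. Computing its norm gives
\[
\frac1M\E\Tr P(S)^2\ge\sum_\alpha w(\alpha),
\]
where $\alpha$ runs over the permutations that interchange $\{1,\dots,n\}$ and $\{n+1,\dots,2n\}$. Only two-page permutations matter in the limit. Their cycles are increasing and alternate between the two halves, so they are pairings.

To evaluate a pairing, put $u(\nu)=M^{-3}|\sum_{\lambda\in\Lambda}\chi(\lambda,\nu)|^2$. The flip $\sum_{i,j}e_ie_j^*\otimes e_je_i^*$ equals $\frac1M\sum_\nu\pi_\nu\otimes\pi_\nu^*$, and therefore
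\[
\sum_{i,j}A_iA_j^*\otimes A_jA_i^*=\sum_\nu u(\nu)\,\pi_\nu\otimes\pi_\nu^*.
\]
Assigning a variable $\nu_e$ to each pair $e$, we obtain
\[
w(\alpha)=\sum_\nu\ \prod_eu(\nu_e)\prod_{\{e,e'\}\text{ crossing}}\chi(\nu_e,\nu_{e'})^{\pm1}.
\]
We have $u\ge0$ and $\sum_\nu u(\nu)\chi(\nu,\nu')=|\Lambda\cap(\Lambda+\nu')|/M\ge0$. In a two-page pairing, pairs on the same page do not cross. Summing first over the variables of one page thus shows that $w(\alpha)\ge0$.

Keep only the pairings obtained from $t\leftrightarrow2n+1-t$ by exchanging the partners of $2i-1$ and $2i$ for some set of indices $i\le n/2$. Their weights factor over $i$. An unexchanged couple contributes $r_M^2$. An exchanged one contributes
\[
\sum_{\nu,\nu'}u(\nu)u(\nu')\chi(\nu,\nu')=\frac1M\sum_{\lambda,\lambda'\in\Lambda}u(\lambda-\lambda')=\Tr K^4.
\]
The total is $(r_M^2+\Tr K^4)^{n/2}$. Letting $M\to\infty$ and then $n\to\infty$ gives \eqref{eq:width}.

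Since $b-a=4\sqrt r$, we conclude that $\|K\|\to0$. By Lemma~\ref{lem:diagram}(b), only noncrossing permutations contribute to the moments of $\mu$. By \eqref{eq:iso}, such a permutation with $j$ cycles has weight $r_M^j$. So $\mu$ has the Marchenko--Pastur moments, which proves (ii).

\medskip
Finally, let $g$ be a Steinhaus window. The hypothesis on $\Lambda$ says that $\max_j\|A_j\|\to0$, since $\|A_j\|^2=\max_k|\Lambda\cap(\{k\}\times\Z_M)|/M$. Expand $\frac1M\E\Tr S^n$ in the cumulants of $(\xi_j,\bar\xi_j)$. This gives a sum over partitions of the $2n$ factors, with one summation index $j$ per block. Singletons contribute zero, and pair partitions give the Gaussian moment.

For any other partition, attach a copy of $\C^M$ to each block, and let $B_j$ stand for $A_j$ or $A_j^*$. The sum over the indices is then a product of operators. The first, intermediate and last factors of a block are
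\[
\sum_jB_j\otimes e_j^*,\qquad\sum_jB_j\otimes e_je_j^*,\qquad\sum_jB_j\otimes e_j.
\]
Their norms are at most $\sqrt R$, $\max_j\|A_j\|$ and $\sqrt R$, respectively. So every partition with a block of size at least three contributes $o(1)$.

The Steinhaus and Gaussian limit laws therefore have the same moments. Either both have unbounded support, or they coincide. Lemma~\ref{lem:conc} gives \eqref{eq:edges} for the Steinhaus window, and the proofs of (i) and (ii) carry over.\qed

\subsection{Proof of Theorem \ref{th:limits}}

Let $r=1+\varepsilon$. For $s>0$ put
\[
X=(S+s)^{-1},\qquad T=I-\Phi^*X\Phi=s(G+s)^{-1},\qquad y(s)=\int\frac{d\mu(x)}{x+s}.
\]
We have $\partial(\Phi^*X)/\partial\bar\xi_j=TA_j^*X$. Gaussian integration by parts gives $\E\Tr\Phi^*X\Phi=\E\Tr T\cE(X)$. Hence
\begin{equation}\label{eq:sumrule}
1-sy(s)=\lim\frac1M\E\Tr T\cE(X).
\end{equation}

Since $0\preceq T\preceq I$ and $\mu$ is carried by $[a,\infty)$, the right side is at most
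\[
\frac1{a+s}\lim\frac1M\E\Tr T=\frac{\varepsilon+sy(s)}{a+s}.
\]
If $a>0$, letting $s\to0$ gives $a\le\varepsilon$. The first claim follows from \eqref{eq:edges}.

For the second claim, note that $\frac1M\E\Tr T^2\to\varepsilon+s^2|y'|$. Also $\Tr\cE(X)^2\le\Tr\cE(X^2)=r_M\Tr X^2$, by the Kadison--Schwarz inequality. Applying the Cauchy--Schwarz inequality to \eqref{eq:sumrule}, we obtain
\[
1-sy\le\sqrt{r|y'|(\varepsilon+s^2|y'|)}\le\sqrt r\Big(s|y'|+\frac\varepsilon{2s}\Big).
\]
Therefore
\[
-(e^{-s}y)'=e^{-s}(y+|y'|)\ge e^{-s}\Big(\frac1{\sqrt r\,s}-\frac\varepsilon{2s^2}\Big).
\]
We integrate over $[\varepsilon,\infty)$. We use $r^{-1/2}\ge1-\varepsilon/2$ and $\int_\varepsilon^\infty e^{-s}s^{-1}\,ds\ge\log\frac1\varepsilon-\gamma$, where $\gamma$ is Euler's constant. This gives
\[
y(\varepsilon)\ge\log\frac1\varepsilon-\frac\varepsilon2\log\frac1\varepsilon-\gamma-\frac12>\log\frac1\varepsilon-\frac32.
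\]
Finally, $\MSE(\Phi^*)\ge\frac1M\Tr(S+\varepsilon)^{-1}$, which tends to $y(\varepsilon)$ in probability.\qed

\section{Further discussion}\label{sec:discussion}

The following example shows that two pages are needed in Lemma~\ref{lem:diagram}, and that both inequalities of Lemma~\ref{lem:edges} can be strict.

\begin{example}\label{ex:two}
Let $M=m(m+1)$ and $\Lambda=(m\Z_M)^2\cup((m+1)\Z_M)^2$, so that $r=2$. Under the identification $\C^M=\C^m\otimes\C^{m+1}$, a Gaussian window becomes an $m\times(m+1)$ Gaussian matrix $Z$. Each of the two subgroups acts by all time-frequency shifts of one tensor factor. Hence
\[
S+gg^*=(m+1)\,ZZ^*\otimes I+m\,I\otimes Z^T\overline Z.
\]
The limit law is the classical convolution of two Marchenko--Pastur laws with mean one. Its support is $[0,8]$, which strictly contains the benchmark interval $[3-2\sqrt2,3+2\sqrt2]$.
\end{example}

Theorems \ref{th:constr} and \ref{th:limits} leave a logarithmic gap for the lower frame bound. We have not closed it, and we expect the construction to give the right order.

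\begin{conjecture}
There is a constant $C$ with the following property. Let $g$ be a Gaussian window, let $0<\varepsilon\le\frac12$, and let $\Lambda$ be deterministic with $|\Lambda|/M\to1+\varepsilon$. Then $\sigma_{\min}^2(\Phi_\Lambda^*)\le C\varepsilon/\log(1/\varepsilon)$ with high probability.
\end{conjecture}

Our proofs use the boundedness of the redundancy in Lemmas \ref{lem:diagram} and \ref{lem:inverse}. When $r_M\to\infty$, the benchmark frame bounds are approximately $r_M\pm2\sqrt{r_M}$. We do not determine whether a frame set can improve the constant $2$ at both ends in that regime.

\appendix
\section{Appendix: Probabilistic and combinatorial tools}

\begin{lemma}\label{lem:conc}
Let $g$ be a Gaussian or Steinhaus window, and let $r_M\le R$. For every bounded continuous $f$, we have $\frac1M\Tr f(S)-\frac1M\E\Tr f(S)\to0$ in probability.
\end{lemma}

\begin{proof}
Since $\frac1M\E\Tr S=r_M$, we may assume by approximation that $x\mapsto f(x^2)$ is Lipschitz. By \eqref{eq:iso} and the Hoffman--Wielandt inequality for singular values, $\frac1M\Tr f(S)$ is then $O(M^{-1/2})$-Lipschitz in $\xi$. The Poincar\'e inequality, for the Gaussian measure or for the torus, bounds its variance by $O(1/M)$.
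\end{proof}

\begin{lemma}\label{lem:gram}
Let $g$ be a Gaussian window, $D=\diag(|\xi_m|^2)$ and $s>0$. With high probability,
\[
|\langle\pi_\lambda g,\pi_{\lambda'}g\rangle-\delta_{\lambda\lambda'}|\le M^{-1/3}\quad\text{for all }\lambda,\lambda'\in\Z_M^2,
\]
and
\[
|\langle(D+s)^{-1}\pi_\lambda g,\pi_{\lambda'}g\rangle-\psi(s)\delta_{\lambda\lambda'}|\le M^{-1/3}\quad\text{for all }\lambda,\lambda'\notin\{0\}\times\Z_M.
\]
\end{lemma}

\begin{proof}
The second inner product equals
\[
\frac1M\sum_me^{2\pi i(\ell-\ell')m/M}\,\frac{\xi_{m-k}\overline{\xi_{m-k'}}}{|\xi_m|^2+s}.
\]
For $k,k'\ne0$, its mean is $\psi(s)\delta_{\lambda\lambda'}$. The summands have bounded moments of every order, and each shares a variable with at most six others. Split them into seven independent families. The Marcinkiewicz--Zygmund inequality then bounds the $30$th central absolute moment by $O(M^{-15})$. So the estimate fails with probability $O(M^{-5})$, and we take a union bound over at most $M^4$ pairs. The first estimate is proved in the same way.
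\end{proof}

\subsection*{Additive energy}

The \emph{additive energy} $E(X)$ of $X\subset\Z_M^2$ is the number of solutions of $x_1+x_2=x_3+x_4$ in $X$. We write $jX$ for the $j$-fold sumset. We use two results, valid in every abelian group \cite[Sections 2.5 and 6.5]{TV}.

The Balog--Szemer\'edi--Gowers theorem states that if $E(X)\ge\eta|X|^3$, then some $X'\subset X$ satisfies $|X'|\ge|X|/L$ and $|2X'|\le L|X'|$, where $L$ depends only on $\eta$. The Pl\"unnecke--Ruzsa inequality states that $|2X|\le L|X|$ implies $|iX-jX|\le L^{i+j}|X|$.

The doubling of the variable in the next proof is in the spirit of the symmetry argument of Green and Tao \cite{GT}.

\begin{lemma}\label{lem:inverse}
If $|\Lambda|\le RM$ and $c(\Lambda)\to0$, then $q(\Lambda)\to0$.
\end{lemma}

\begin{proof}
For $X\subset\Lambda$, let $\theta(X)=\frac1M\|(\chi(x,y)^2)_{x,y\in X}\|$. We prove three estimates.

First, $\rho_y^*\rho_x=\chi(x,y)^2\rho_x\rho_y^*$. So, for a unit vector $v$, the Gram matrix of $(\rho_xv)_{x\in X}$ is the entrywise product of $(\chi(x,y)^2)$ with a positive semidefinite matrix with unit diagonal. Its norm is at most $M\theta(X)$. Hence
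\begin{equation}\label{eq:one}
q(X)^2\le R\,\theta(X).
\end{equation}

Second, put $H(\nu)=\sum_{y\in X}\chi(\nu,y)$, so that $\sum_\nu|H(\nu)|^4=M^2E(X)$. The map $\nu\mapsto2\nu$ is at most four-to-one. Bounding the operator norm by the Schatten $4$-norm and applying the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:two}
\theta(X)^4\le M^{-4}\sum_{x,x'\in X}|H(2x-2x')|^2\le2E(X)/M^3.
\end{equation}

Third, suppose that $|2X|\le L|X|$. The unitaries $V_{(k,\ell)}=e^{-4\pi ik\ell/M}\pi_{(2k,2\ell)}$ satisfy $V_xV_y=\chi(x,y)^2V_{x+y}$. Thus the block matrix $(V_{x+y})_{x,y\in X}$ has norm $M\theta(X)$. It is a submatrix of $(\one_{2X}(x+y)V_{x+y})_{x,y\in\Z_M^2}$, which becomes block circulant after reflecting $y$. Taking a maximum over the characters $\zeta$ of $\Z_M^2$, we obtain
\[
M\theta(X)\le\max_\zeta\Big\|\sum_{\nu\in2X}\zeta(\nu)V_\nu\Big\|\le\big(|2X|\cdot4M\,c(4X)\big)^{1/2}.
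\]
Now $\one_{4X}\le\frac1{|X|}\sum_{t\in4X-X}\one_{X+t}$, and $c$ is translation invariant. So $c(4X)\le L^5c(X)$ by the Pl\"unnecke--Ruzsa inequality. Therefore
\begin{equation}\label{eq:three}
\theta(X)^2\le4RL^6c(\Lambda).
\end{equation}

Fix $\eta>0$. As long as the remaining part of $\Lambda$ has energy at least $\eta M^3$, the Balog--Szemer\'edi--Gowers theorem lets us remove a subset $X$ with $|X|\ge M/L$ and $|2X|\le L|X|$. Here $L$ depends only on $\eta$ and $R$. The process stops after at most $RL$ steps. Since $q$ is subadditive over disjoint unions, \eqref{eq:one}--\eqref{eq:three} give
\[
q(\Lambda)\le\sqrt R\,(2\eta)^{1/8}+R^{3/2}L\,\big(4RL^6c(\Lambda)\big)^{1/4}.
\]
Let $M\to\infty$, and then $\eta\to0$.
\end{proof}

\end{document}
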